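# Sharp oracle inequalities for principal component analysis of infinite variance data

Claude

*Autonomous unpublished manuscript*

**Abstract.** For i.i.d. observations that are regularly varying in a Hilbert space with index $\alpha\in(0,2)$, the normalized sample covariance operator has a random limit, and the sample principal components are in general inconsistent. We show that they nevertheless solve a deterministic approximation problem, and we determine how well. Define the risk of a subspace as the $\alpha$th moment, under the angular measure, of the distance to it. For fixed $k\le Q$, as the sample size tends to infinity, the expected risk of the first $Q$ sample components is at most $\{1+K_\alpha k/(Q-k+1)\}^{1-\alpha/2}$ times the smallest risk in dimension $k$. Nothing is assumed about the angular measure, and for all $k$ and $Q$ the bound is sharp up to the value of $K_\alpha$. No such bound holds for a moment of any other order. When the angular measure is infinite dimensional, we prove that the eigenvalues of the random limit obey a deterministic Weyl law. We also obtain a finite sample oracle inequality for the truncated squared error of ordinary principal components, valid for i.i.d. data with any distribution.

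*AMS 2020 Subject Classification:* primary 62H25; secondary 60E07, 60G55, 62R10.

*Keywords:* Functional data, Infinite variance, Oracle inequality, Principal components, Regular variation, Weyl law.

## 1. Introduction

Most procedures of functional data analysis begin by replacing each curve with a few principal component scores. Let $X_1,\dots,X_N$ be i.i.d. copies of a random element $X$ of a Hilbert space $\mathbb H$, and write $(x\otimes x)(z)=\langle x,z\rangle x$. The sample covariance operator

$$\widehat C=\frac1N\sum_{n=1}^N(X_n-\bar X_N)\otimes(X_n-\bar X_N)$$

has eigenvalues $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ and eigenfunctions $\hat v_j$, the sample functional principal components (FPCs). Curves are then projected on

$$\widehat V_Q=\operatorname{span}\{\hat v_j:\ j\le Q,\ \hat\lambda_j>0\}.$$

If $E\|X\|^2<\infty$, this step is justified by consistency. Under a spectral gap, $\widehat V_Q$ converges to the subspace with the smallest mean squared error. Limit distributions were found by Dauxois et al. [7] under a fourth moment, and by Kokoszka et al. [12] under regular variation with index in $(2,4)$. Bounds on the reconstruction error are given by Blanchard et al. [3] for bounded data, and by Reiß and Wahl [17] and Milbradt and Wahl [14] for sub-Gaussian data.

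Kokoszka and Kulik [11] studied regular variation with index $\alpha<2$, with the aim of understanding the FPC approximation when no covariance operator exists. They proved that the normalized $\widehat C$ converges in distribution to a random $(\alpha/2)$-stable operator $C_\infty$. Under a separation condition, the $\hat v_j$ converge to its eigenfunctions. The justification by consistency is therefore lost, and their results leave open whether anything replaces it. Does the random subspace $\widehat V_Q$ approximate new curves well? By what criterion, and how many additional components does its randomness cost?

We answer these questions. Let $\Gamma$ be the angular measure of $X$, and let $d(x,V)$ be the distance from $x$ to a finite dimensional subspace $V$. Define

$$R(V)=\int d(\theta,V)^\alpha\,\Gamma(d\theta)=\lim_{u\to\infty}\frac{P(d(X,V)>u)}{P(\|X\|>u)},\qquad R_k^*=\inf_{\dim V\le k}R(V).\tag{1}$$

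Thus $R(V)$ is the fraction of the tail of $X$ that remains in the residual. Our main result, Theorems 1 and 2, is that the worst case of $\limsup_N ER(\widehat V_Q)/R_k^*$ lies between two expressions of the form

$$\Big(1+\text{const}\cdot\frac{k}{Q-k+1}\Big)^{1-\alpha/2},$$

with positive constants that depend only on $\alpha$. With $Q=k$, the worst case ratio is of exact order $k^{1-\alpha/2}$. With $Q=2k$, it is bounded by an absolute constant. For small $\varepsilon$, a ratio $1+\varepsilon$ requires $Q$ of order $k/\varepsilon$, and this order suffices. The numbers $R_k^*$ also govern the decay of the eigenvalues of $C_\infty$ (Theorem 3). The main tool is a deterministic inequality, which also gives a finite sample bound for the truncated squared error under any distribution (Theorem 4).

We know of no earlier oracle inequality for ordinary FPCs under infinite variance. Cooley and Thibaud [6], Drees and Sabourin [9] and Clémençon et al. [4] study a different procedure, which is applied to the directions of the largest observations and targets the second moments of $\Gamma$. For a known discrete $\Gamma$, minimizing $R$ is the $\ell_\alpha$ subspace approximation problem. Woodruff and Yasuda [19, 20] treat it by purpose-built sampling schemes, and heavy-tailed rescaling is used for $\ell_\alpha$ embeddings by Woodruff and Zhang [21]. The ratio $1+k/(Q-k+1)$ is familiar from column subset selection under squared error, see Guruswami and Sinop [10]. The work closest to Theorem 3 is that of Aurzada et al. [2], who compare the entropy numbers of an operator with those of its stable randomization.

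Several techniques are borrowed. Leave-one-out bounds for leverages appear in Cohen et al. [5] and Mourtada and Rosasco [15]. Lemma 5 follows the PAC-Bayesian approach of Audibert and Catoni [1] and Oliveira [16]. The proof of Theorem 3 uses spectral averaging, as in the theory of random Schrödinger operators [18].

Section 2 fixes notation and collects elementary facts. Section 3 states the results for regularly varying data, and Section 4 those for finite samples. The longer proofs are in Sections 5 and 6.

## 2. Preliminary results

The space $\mathbb H$ is real, separable and infinite dimensional. Multivariate data are covered by embedding. We write $P_V$ for the orthogonal projection on $V$ and set $p=\alpha/2$. The letter $K$ denotes absolute constants, and $K_\alpha,c_\alpha$ denote positive constants depending only on $\alpha$. Their values may change from line to line.

**Assumption 1.** The random elements $X,X_1,X_2,\dots$ are i.i.d. There are $\alpha\in(0,2)$, a sequence $a_N\to\infty$ and a probability measure $\Gamma$ on the unit sphere such that, for all $t>0$,
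$$NP\big(\|X\|>ta_N,\ X/\|X\|\in\cdot\,\big)\xrightarrow{w}t^{-\alpha}\Gamma(\cdot).$$

The exponent measure $\mu$ is given by $\int f\,d\mu=\iint_0^\infty f(\sqrt t\,\theta)\,pt^{-p-1}dt\,\Gamma(d\theta)$. For a continuous nonnegative quadratic form $q$ and $\tau>0$, integration in $t$ gives

$$\mu(q>\tau)=\tau^{-p}\int q^p\,d\Gamma,\qquad \int\min(q/\tau,1)\,d\mu=\frac{\tau^{-p}}{1-p}\int q^p\,d\Gamma.\tag{2}$$

The first identity yields the limit in (1).

Let $\eta=\{x_i\}$ be a Poisson process with intensity $\mu$. By (2), $\sum_i\|x_i\|^2<\infty$ a.s. Set
$$C_\infty=\sum_i x_i\otimes x_i,$$
and denote its eigenvalues by $\Lambda_1\ge\Lambda_2\ge\cdots$. We will use the Mecke equation and the Poincaré inequality [13, Theorems 4.1 and 18.7]. For measurable $f\ge0$ and square integrable $F(\eta)$,

$$E\sum_i f(x_i,\eta\setminus\{x_i\})=E\int f(x,\eta)\,\mu(dx),\tag{3}$$

$$\operatorname{Var}F(\eta)\le E\int\{F(\eta\cup\{x\})-F(\eta)\}^2\mu(dx).\tag{4}$$

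The following is the series form of the limit theorems in [11]. We include the standard argument to show that Assumption 1 suffices.

**Proposition 1.** *Under Assumption 1, $Na_N^{-2}\widehat C\xrightarrow{d}C_\infty$ in the Hilbert–Schmidt norm.*

**Proof.** By [11, Lemma 5], $Na_N^{-2}\|\bar X_N\|^2\to0$ in probability, so centering may be ignored. The points $X_n/a_N$ of norm greater than $\varepsilon$ converge in distribution to the finitely many such points of $\eta$. By Karamata's theorem, the expected sum of the squared norms of the other points tends to $p\varepsilon^{2-\alpha}/(1-p)$. Let $\varepsilon\to0$. ∎

Let $S$ be a nonnegative trace class operator with eigenvalues $\lambda_1(S)\ge\lambda_2(S)\ge\cdots$. A *principal subspace of order $Q$* is spanned by orthonormal eigenvectors belonging to the positive numbers among $\lambda_1(S),\dots,\lambda_Q(S)$. Ties may be broken in any way. Let $\overline R_Q(S)$ and $\underline R_Q(S)$ be the supremum and infimum of $R$ over these subspaces, except that we put $\underline R_Q(S)=0$ if $\lambda_Q(S)=0$.

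**Lemma 1.** *Under Assumption 1,*
$$E\underline R_Q(C_\infty)\le\liminf_{N\to\infty}ER(\widehat V_Q)\le\limsup_{N\to\infty}ER(\widehat V_Q)\le E\overline R_Q(C_\infty).$$
*The same holds if the exponent in the integral defining $R$ is replaced by any $\beta>0$.*

**Proof.** Let $S_n\to S$ in norm, and let $W_n$ be principal subspaces of $S_n$ with eigenvectors $v_{n,j}$. If $\lambda_j(S)>0$, then $v_{n,j}=Sv_{n,j}/\lambda_j(S)+o(1)$. Since $S$ is compact, these vectors converge along a subsequence, and their limits span a principal subspace $W$ of $S$. Along this subsequence $\limsup d(\theta,W_n)\le d(\theta,W)$, with convergence if $\lambda_Q(S)>0$. Hence $\overline R_Q$ is upper and $\underline R_Q$ is lower semicontinuous. Both are bounded and scale invariant, so Proposition 1 and the portmanteau theorem apply. ∎

Put $n_S(\tau)=\#\{j:\lambda_j(S)>\tau\}$ and $L_Q(S)=\sum_{j>Q}\lambda_j(S)$.

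**Lemma 2.** *Let $S=\sum_ix_i\otimes x_i$ for a family with $\sum_i\|x_i\|^2<\infty$. Let $\dim V\le k$ and $r_i=d(x_i,V)$. For every finite index set $I$ and every $\tau>0$,*
$$L_{k+|I|}(S)\le\sum_{i\notin I}r_i^2,\qquad n_S(\tau)\le k+\sum_i\min(r_i^2/\tau,1).$$

**Proof.** The number $L_Q(S)$ is the minimum of $\sum_id(x_i,W)^2$ over $\dim W\le Q$, and principal subspaces attain it. Taking $W=V+\operatorname{span}\{x_i:i\in I\}$ gives the first bound. For the second, take $I=\{i:r_i^2>\tau\}$ and $Q=k+|I|$, and use $(n_S(\tau)-Q)\tau\le L_Q(S)$. ∎

Finally, let $\Sigma_\Gamma=\int\theta\otimes\theta\,\Gamma(d\theta)$. Since $d(\theta,V)\le1$,

$$R_k^*\ge L_k(\Sigma_\Gamma).\tag{5}$$

In particular, $R_k^*>0$ unless $\Gamma$ is concentrated on a subspace of dimension $k$.

## 3. General results for regularly varying observations

Proofs omitted here are given in Section 5.

### 3.1. Accuracy of the FPC approximation

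**Theorem 1.** *Suppose Assumption 1 holds, and fix $1\le k\le Q$. Then*

$$\limsup_{N\to\infty}ER(\widehat V_Q)\le\Big(1+K_\alpha\frac{k}{Q-k+1}\Big)^{1-\alpha/2}R_k^*.\tag{6}$$

*If $Q>k$, the factor multiplying $R_k^*$ may also be taken to be $1+Kk/(Q-k)$, with an absolute constant $K$.*

No separation of eigenvalues is required. The next theorem shows that (6) has the correct form in the whole range of $k$ and $Q$.

**Theorem 2.** *For every $\alpha\in(0,2)$ and $1\le k\le Q$, there is a distribution satisfying Assumption 1 for which $R_k^*>0$ and*
$$\liminf_{N\to\infty}ER(\widehat V_Q)\ge\Big(1+c_\alpha\frac{k}{Q-k+1}\Big)^{1-\alpha/2}R_k^*.$$

The FPCs are computed by least squares, without knowledge of $\alpha$. Yet $\alpha$ is the only exponent for which they satisfy an inequality of this kind. Write $R^{(\beta)}(V)=\int d(\theta,V)^\beta\,\Gamma(d\theta)$.

**Proposition 2.** *Let $\alpha\in(0,2)$, $\beta>0$, $\beta\ne\alpha$, $Q\ge2$ and $M>0$. There is a distribution satisfying Assumption 1 with index $\alpha$ such that*
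$$\liminf_{N\to\infty}ER^{(\beta)}(\widehat V_Q)>M\inf_{\dim V\le2}R^{(\beta)}(V)>0.$$

**Remark 1.** The case $\beta=2$ shows that ordinary FPCs are not a substitute for the principal components of extremes studied in [4, 9]. The two methods address different approximation problems.

**Remark 2.** Given nonzero points $y_1,\dots,y_n$, let $\Gamma$ put mass proportional to $\|y_j\|^\alpha$ at $y_j/\|y_j\|$. Then $C_\infty=\sum_js_j\,y_j\otimes y_j$ in distribution, with i.i.d. positive $p$-stable $s_j$. The proof of Theorem 1 bounds $E\overline R_Q(C_\infty)$. One eigendecomposition of this matrix thus yields a subspace of dimension $k+\lceil Kk/\varepsilon\rceil$ whose expected cost $\sum_jd(y_j,\cdot)^\alpha$ is at most $1+\varepsilon$ times the optimum in dimension $k$.

### 3.2. Asymptotic behavior of the limiting eigenvalues

Set
$$\mathcal N(\tau)=\#\{j:\Lambda_j>\tau\},\qquad n(\tau)=E\mathcal N(\tau),\qquad \Phi(\tau)=\min_{k\ge0}\{k+\tau^{-\alpha/2}R_k^*\}.$$

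**Theorem 3.** *For every $\alpha\in(0,2)$, every $\Gamma$ and every $\tau>0$,*

$$\frac1{13}\Phi(\tau)\le n(\tau)\le\frac{2}{2-\alpha}\Phi(\tau).\tag{7}$$

*If $\Gamma$ is not concentrated on a finite dimensional subspace, then $\mathcal N(\tau)/n(\tau)\to1$ a.s. as $\tau\to0$.*

**Corollary 1.** *Suppose Assumption 1 holds and $R_k^*\asymp k^{-b}$ for some $b>0$. Then, as $Q\to\infty$,*
$$\limsup_{N\to\infty}ER(\widehat V_Q)\asymp Q^{-b},\qquad\text{and}\qquad\Lambda_Q\asymp Q^{-2(1+b)/\alpha}\quad\text{a.s.}$$

**Proof.** For the first claim, use $R(\widehat V_Q)\ge R_Q^*$ and Theorem 1 with $k=\lceil Q/2\rceil$. For the second, note that $\Phi(\tau)\asymp\tau^{-p/(1+b)}$ as $\tau\to0$, and invert the counting function. ∎

**Remark 3.** In the setting of Corollary 1, the limiting normalized residual sum of squares in the sample is $\sum_{j>Q}\Lambda_j\asymp Q^{1-2/\alpha}(R_Q^*)^{2/\alpha}$. For an independent sample projected on a subspace $W$, the corresponding limit is $R(W)^{2/\alpha}$ times a positive stable variable whose law depends only on $\alpha$. The unexplained sample variance therefore understates the error on new curves by a factor of order $Q^{2/\alpha-1}$. The quantity $Q\Lambda_Q^{\alpha/2}$, in contrast, has the same order as the risk.

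## 4. Finite samples and a growing number of components

The risk $R$ describes the tail of $X$. The next result concerns the whole distribution and needs neither moments nor regular variation. Proofs are in Section 6.

**Theorem 4.** *Let $X,X_1,\dots,X_N$ be i.i.d. with an arbitrary distribution on $\mathbb H$. Let $x_0\in\mathbb H$, $\dim V=k\le Q$ and $\tau>0$. Put*
$$r=d(X-x_0,V),\qquad \hat r=d(X-\bar X_N,\widehat V_Q),\qquad\Omega=\{N\hat\lambda_{Q+1}\le\tau\}.$$
*Then*

$$E\Big[1_\Omega\big\{\min(\hat r^2,\tau)-r^2\big\}_+\Big]\le K\frac{(k+1)\tau}{N+1}.\tag{8}$$

*If $\tau$ solves $NE\min(r^2/\tau,1)=(Q-k+1)/4$, then $P(\Omega)\ge1-e^{-(Q-k+1)/2}$ and*

$$E\big[1_\Omega\min(\hat r^2,\tau)\big]\le\Big(1+K\frac{k+1}{Q-k+1}\Big)E\min(r^2,\tau).\tag{9}$$

**Remark 4.** A solution $\tau$ exists if $NP(r>0)>(Q-k+1)/4$. It satisfies $P(r^2>\tau)\le(Q-k+1)/(4N)$, so the truncation affects only rare curves when $Q\ll N$.

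The order of the bound (8) is attained for $1\le k\le N$. Take orthonormal $e_1,\dots,e_k$ spanning $V$, and let $X=\sqrt\tau e_j$ with probability $1/(N+1)$ each and $X=0$ otherwise. With $x_0=0$, we have $r=0$ and $P(\Omega)=1$. With probability at least $k/\{e(N+1)\}$, the new curve is nonzero and orthogonal to the sample, and then $\hat r^2\ge\tau$.

When the tail of $X$ reflects its bulk, Theorem 4 allows $k$ to grow with $N$ and controls the error for a typical curve.

**Assumption 2.** The distribution of $X$ is symmetric, and $\Gamma$ is not concentrated on a finite dimensional subspace. With $\rho(v)=\int|\langle\theta,v\rangle|^\alpha\Gamma(d\theta)$, there is $A\ge1$ such that
$$A^{-1}\min\{\rho(v),1\}\le P(|\langle X,v\rangle|>1)\le A\rho(v),\qquad v\in\mathbb H.$$

This holds for all infinite dimensional symmetric $\alpha$-stable elements and centered Student processes with $\alpha$ degrees of freedom. In both cases $\langle X,v\rangle$ is distributed as $\rho(v)^{1/\alpha}\xi$, for one variable $\xi$ with $P(|\xi|>t)\sim ct^{-\alpha}$.

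**Corollary 2.** *Suppose Assumptions 1 and 2 hold, and $1\le k=k_N=o(N)$. Then*
$$R(\widehat V_{2k})=O_P(R_k^*),\qquad d(X,\widehat V_{2k})=O_P\big((R_k^*)^{1/\alpha}\big).$$
*Moreover, there is $c=c(\alpha,A)>0$ such that $P\big(d(X,V)\ge c(R_k^*)^{1/\alpha}\big)\ge c$ whenever $\dim V\le k$.*

## 5. Proofs of the results of Section 3

### 5.1. A leave-one-out inequality

Fix a smooth, compactly supported $h:\mathbb R\to[0,1]$ equal to one on $[0,1]$, and put $q_\tau(x,S)=\langle x,h(S/\tau)x\rangle$. If $\lambda_{Q+1}(S)\le\tau$, every principal subspace $W$ of order $Q$ contains all eigenvectors with eigenvalue above $\tau$. Hence

$$d(x,W)^2\le q_\tau(x,S).\tag{10}$$

We use the Helffer–Sjöstrand formula [8, Section 2.2]. There is a compactly supported function $\omega$ on $\mathbb C$, with $|\omega(z)|\le K|\operatorname{Im}z|^3$, such that $h(S)=\int\omega(z)(S-z)^{-1}d^2z$ for every self-adjoint $S$.

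**Lemma 3.** *In the setting of Lemma 2, let $S_{-i}=S-x_i\otimes x_i$. Then*
$$\sum_i\big\{\min(q_\tau(x_i,S_{-i}),\tau)-r_i^2\big\}_+\le Kk\tau.$$

**Proof.** By scaling, let $\tau=1$. Put $w_i=x_i-P_Vx_i$ and $S'_{-i}=\sum_{j\ne i}w_j\otimes w_j$. For $z\in\mathbb C\setminus[0,\infty)$, set
$$a_i(z)=\langle x_i,(S_{-i}-z)^{-1}x_i\rangle,\qquad b_i(z)=\langle w_i,(S'_{-i}-z)^{-1}w_i\rangle.$$
Let $G=(\langle x_i,x_j\rangle)$ and $G'=(\langle w_i,w_j\rangle)$ be the Gram operators on $\ell^2$. The $i$th diagonal entry of $G(G-z)^{-1}$ is $\langle x_i,(S-z)^{-1}x_i\rangle$, which equals $a_i/(1+a_i)$ by the Sherman–Morrison formula. Thus

$$\big[z(z-G)^{-1}\big]_{ii}=\frac1{1+a_i(z)},\tag{11}$$

and likewise for $G'$ and $b_i$. Since $G-G'$ has rank at most $k$, so does the difference of the resolvents. Bounding its absolute diagonal sum by its trace norm gives

$$\sum_i\Big|\frac1{1+a_i(z)}-\frac1{1+b_i(z)}\Big|\le\frac{2k|z|}{\operatorname{dist}(z,[0,\infty))}.\tag{12}$$

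Only indices with $r_i<1$ contribute to the sum in the lemma, and for them $b_i(-1)\le1$. If also $a_i(-1)>3$, the $i$th term in (12) at $z=-1$ is at least $1/4$. There are therefore at most $8k$ such indices, and each contributes at most one.

Let $J$ consist of the indices with $r_i<1$ and $a_i(-1)\le3$. For $s\ge0$, we have $(s+1)/|s-z|\le1+|z+1|/|\operatorname{Im}z|$. By the spectral theorem, $|1+a_i(z)|$ and $|1+b_i(z)|$ are at most $K/|\operatorname{Im}z|$ for $i\in J$ and nonreal $z$ in the support of $\omega$. Now (12) gives
$$\sum_{i\in J}|a_i(z)-b_i(z)|\le Kk|\operatorname{Im}z|^{-3}.$$
Integrating against $|\omega|$, we obtain $\sum_{i\in J}|q_1(x_i,S_{-i})-q_1(w_i,S'_{-i})|\le Kk$. Since $q_1(w_i,S'_{-i})\le r_i^2$, the claim follows. ∎

### 5.2. The upper bound

In this subsection, $V$ is a fixed subspace of dimension $k$, $R=R(V)$ and $m=Q-k$. We write $u_i=P_Vx_i$ and $r_i=d(x_i,V)$.

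**Lemma 4.** *Let $\Delta=\{\overline R_Q(C_\infty)-R\}_+$. Then $\Delta=0$ a.s. on $\{\Lambda_{Q+1}=0\}$. If $m\ge1$, then $E\Delta\le KkR/m$.*

**Proof.** Write $\Lambda=\Lambda_{Q+1}$. On $\{\Lambda\le\tau\}$, relations (2) and (10) give
$$\frac{\tau^{1-p}}{1-p}\,\Delta\le\int\big\{\min(q_\tau(x,C_\infty),\tau)-d(x,V)^2\big\}_+\mu(dx).$$
Multiply by $1\{\Lambda\ge s\}$ and apply (3) to the right side. Deleting a point cannot increase an eigenvalue, so Lemma 3 yields
$$E\big[\Delta\,1\{s\le\Lambda\le\tau\}\big]\le(1-p)Kk\,\tau^pP(\Lambda\ge s).$$
Taking $s=0$ and $\tau\to0$ proves the first claim. Taking $s^p=2^j$ and $\tau^p=2^{j+1}$, and summing over $j\in\mathbb Z$, we get

$$E\Delta\le4(1-p)Kk\,E\Lambda^p.\tag{13}$$

By Lemma 2, $\Lambda>\tau$ implies $Y:=\sum_i\min(r_i^2/\tau,1)\ge m+1$. The summands lie in $[0,1]$, and $EY=\nu:=R\tau^{-p}/(1-p)$. Hence $Ee^{uY}\le\exp\{\nu(e^u-1)\}$, and Chernoff's bound gives $P(Y\ge y)\le(e\nu/y)^y$. Therefore
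$$P(\Lambda^p>s)\le(s_0/s)^{m+1},\qquad s_0=\frac{eR}{(1-p)(m+1)}.$$
It follows that $E\Lambda^p\le s_0(1+1/m)=eR/\{(1-p)m\}$. Insert this in (13). ∎

For $m<k$, Lemma 4 does not give the exponent $1-p$. We need a lower bound for $C_\infty$ that is uniform over $V$.

**Lemma 5.** *There is a random variable $\zeta=\zeta(\eta)\ge1$ with $E\zeta\le K_\alpha k$ such that, a.s., for all linear maps $B:V\to\mathbb H$ and all finite index sets $I$,*
$$\int\|BP_V\theta\|^\alpha\,\Gamma(d\theta)\le K_\alpha(|I|+\zeta)^{1-p}\Big(\sum_{i\notin I}\|Bu_i\|^2\Big)^p.$$

**Proof.** For $v\in V$, let $\Psi(v)=\sum_i\min(\langle x_i,v\rangle^2,1)$. The Laplace functional of $\eta$ gives $Ee^{-\Psi(v)}=e^{-\phi(v)}$, where
$$\phi(v)=c_\alpha\int|\langle\theta,v\rangle|^\alpha\,\Gamma(d\theta).$$
Almost surely, all $x_i$ are orthogonal to the subspace $\{\phi=0\}$. Passing to its orthogonal complement in $V$, we may assume $\phi(v)>0$ for $v\ne0$. If that complement is trivial, there is nothing to prove.

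Let $\pi$ be the probability measure on $V$ with density $Z^{-1}e^{-\phi/2}$. By homogeneity, $\phi/2$ has under $\pi$ the gamma distribution with shape $\dim V/\alpha$, so $\int\phi\,d\pi\le2k/\alpha$. Define
$$M=Z^{-1}\int_Ve^{\phi(v)/2-\Psi(v)}dv,\qquad Y=\int\Psi\,d\pi,\qquad\zeta=1+Y+\log_+M.$$
Then $EM=1$. Since $y\le2(1-e^{-y})$ on $[0,1]$, we have $E\Psi\le2\phi$ and $EY\le4k/\alpha$. Hence $E\zeta\le K_\alpha k$.

Both $\Psi$ and $\phi$ are even and satisfy $f(v+v')\le2f(v)+2f(v')$. In particular, $\phi(v_0+v)\ge\phi(v_0)/2-\phi(v)$. Translating the integral by any $v_0\in V$ and using Jensen's inequality,
$$M\ge e^{\phi(v_0)/4-2\Psi(v_0)}\int e^{-2\Psi}d\pi\ge e^{\phi(v_0)/4-2\Psi(v_0)-2Y}.$$
Thus $\phi(v_0)\le8\Psi(v_0)+8\zeta$ for all $v_0$ simultaneously.

Average this inequality over $v_0=(tB^*B)^{1/2}g$, where $t>0$ and $g$ is standard normal in $V$. By concavity of $\min(\cdot,1)$,
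$$t^p\int\|BP_V\theta\|^\alpha\,\Gamma(d\theta)\le K_\alpha\Big(|I|+\zeta+t\sum_{i\notin I}\|Bu_i\|^2\Big).$$
Choose $t$ so that the last term equals $|I|+\zeta$, or let $t\to\infty$ if the sum vanishes. ∎

For any subspace $W$, we have $d(\theta,W)\le d(\theta,V)+d(P_V\theta,W)$. Apply Lemma 5 with $B$ the projection on $W^\perp$. Almost surely, for all $W$ and $I$,

$$R(W)\le2R+K_\alpha(|I|+\zeta)^{1-p}\Big(\sum_{i\notin I}d(u_i,W)^2\Big)^p.\tag{14}$$

When $m=0$, no spare component is available for the largest residual, whose $\alpha$th moment is infinite. The next lemma limits the effect of that single observation.

**Lemma 6.** *Let $S=\sum_ix_i\otimes x_i$ for a deterministic square summable family, and let $T=\sum_ir_i^2$. Let $\theta\in\mathbb H$ and $r=d(\theta,V)>0$. There is $t_0\in[0,\infty)$ such that, for every $t>0$ and every principal subspace $W$ of order $k$ of $S+t\,\theta\otimes\theta$,*
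$$D:=\sum_id(u_i,W)^2\le16T+64r^2\min(t^2/t_0,t_0).$$
*The minimum is understood as zero if $t_0=0$.*

**Proof.** Write $\theta=u+w$ with $u\in V$ and $w\perp V$. Let $U=\sum_iu_i\otimes u_i$ act on $V$, with smallest eigenvalue $\sigma$ and corresponding eigenvector $e$. If $\theta\in W'$ and $\dim W'\le k$, the optimality of $W$ gives

$$D\le2T+2\sum_id(x_i,W)^2\le2T+2\sum_id(x_i,W')^2\le6T+4\sum_id(u_i,W')^2.\tag{15}$$

For $W'=(V\cap e^\perp)+\operatorname{span}\{\theta\}$, the last sum is at most $\sigma$. If $\sigma=0$, this proves the claim with $t_0=0$.

Let $\sigma>0$. Put $a=\langle u,U^{-1}u\rangle$ and $t_0=\min(\sigma/r^2,1/a)$. If $a>0$, the subspace $W'=\{v+a^{-1}\langle v,U^{-1}u\rangle w:v\in V\}$ contains $\theta$ and makes the last sum in (15) at most $r^2/a$. Hence $D\le6T+4r^2t_0$, which proves the claim for $t>t_0/4$.

Now let $t\le t_0/4$. If $\dim W<k$, then $W$ contains every $x_i$, and $D\le T$. Otherwise, let $\Pi$ be the projection on $W^\perp$. Comparing $W$ with $V$, and using $\sum_i\|\Pi x_i\|^2\ge D/2-T$, we get
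$$D/2\le2T+t(r^2-\|\Pi\theta\|^2)\le2T+t\|P_Ww\|^2+2tr\|\Pi u\|.$$
The number $D$ is the squared Hilbert–Schmidt norm of $\Pi U^{1/2}$. Thus $\|\Pi u\|^2\le Da$ and $\|\Pi P_V\|^2\le D/\sigma$. Since $\dim W=\dim V$, both $\|P_WP_{V^\perp}\|$ and $\|\Pi P_V\|$ equal the sine of the largest principal angle. So $t\|P_Ww\|^2\le tr^2D/\sigma\le D/4$. Also $2tr\sqrt{Da}\le D/8+8t^2r^2a$. Together these give $D\le16T+64r^2t^2/t_0$. ∎

**Proof of Theorem 1.** By Lemma 1, it suffices to bound $E\overline R_Q(C_\infty)$ by the stated multiples of $R$, and then take the infimum over $V$. If $R=0$, then $\Lambda_{k+1}=0$ a.s., and Lemma 4 applies. Assume $R>0$.

Lemma 4 proves the second assertion of the theorem. It also proves (6) for $m\ge k$, since by concavity $1+Ky\le(1+K_\alpha y)^{1-p}$ for $y\in[0,1]$ and suitable $K_\alpha$. It remains to show that

$$E\overline R_{k+m}(C_\infty)\le K_\alpha\{k/(m+1)\}^{1-p}R,\qquad0\le m<k.\tag{16}$$

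Label the points so that $r_1>r_2>\cdots$ are the positive residuals. By (2), $r_j^2=(R/\gamma_j)^{1/p}$, where the $\gamma_j$ are the arrival times of a unit rate Poisson process. Put $T_m=\sum_{j>m}r_j^2$.

*The case $m\ge2/p$.* For $j>2/p$, we have $E\gamma_j^{-1/p}\le K_\alpha j^{-1/p}$. Hence $ET_m\le K_\alpha R^{1/p}m^{1-1/p}$. Let $I=\{1,\dots,m\}$. By Lemma 2, every principal subspace $W$ of order $Q$ satisfies
$$\sum_{i\notin I}d(u_i,W)^2\le2L_Q(C_\infty)+2T_m\le4T_m.$$
By (14) and Hölder's inequality,
$$E\overline R_Q(C_\infty)\le2R+K_\alpha(m+E\zeta)^{1-p}(ET_m)^p\le K_\alpha(k/m)^{1-p}R.$$

*The case $m<2/p$.* Since $\overline R_{k+m}\le\overline R_k$, it is enough to treat $m=0$. Applying (3) to the point with the largest residual gives
$$E\overline R_k(C_\infty)=E\int_{\{d(x,V)>r_1\}}\overline R_k(C_\infty+x\otimes x)\,\mu(dx).$$
The domain of integration has $\mu$-measure $\gamma_1$. Write $x=\sqrt t\,\theta$, and bound the integrand by (14) with $I=\emptyset$ and by Lemma 6. For every $t_0>0$,
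$$\int_0^\infty\min(t^2/t_0,t_0)^p\,pt^{-p-1}dt=2.$$
Therefore

$$E\overline R_k(C_\infty)\le2R\,E\gamma_1+K_\alpha E\big[\zeta^{1-p}(\gamma_1T_0^p+2R)\big].\tag{17}$$

Here $\gamma_1T_0^p=RH^p$, where $H=\sum_{j\ge1}(\gamma_1/\gamma_j)^{1/p}$. Conditioning on $\gamma_1$,
$$EH=1+E\int_{\gamma_1}^\infty(\gamma_1/s)^{1/p}ds=\frac1{1-p}.$$
By Hölder's inequality, the right side of (17) is at most $K_\alpha k^{1-p}R$. This proves (16). ∎

### 5.3. The lower bounds

Every probability measure $\Gamma$ on the sphere is the angular measure of $\xi\Theta$, where $\Theta\sim\Gamma$ and $\xi$ is an independent Pareto variable with index $\alpha$. Multiplying $\Gamma$ by $c>0$ multiplies all risks by $c$, and multiplies $C_\infty$, in distribution, by $c^{1/p}$. Ratios of risks are unchanged, so we may work with unnormalized measures. An atom of mass $c$ at $\theta$ contributes $c^{1/p}s\,\theta\otimes\theta$ to $C_\infty$, where $s>0$ has a fixed continuous stable law.

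**Proof of Theorem 2.** Put $m=Q-k$, $y=k/(m+1)$ and $\varepsilon=(1-p)/32$. Let $\upsilon$ be the uniform distribution on the unit sphere of a $k$-dimensional subspace $V$. Let $f_1,\dots,f_J$ be orthonormal in $V^\perp$, with $J\ge Q$ large, and set
$$\Gamma=\varepsilon y\,\upsilon+J^{-1}\sum_{j\le J}\delta_{f_j}.$$
By (5), $0<R_k^*\le R(V)=1$.

We have $C_\infty=S_1+\sum_js_jf_j\otimes f_j$, where $S_1$ acts on $V$, and $S_1,s_1,\dots,s_J$ are independent. The $s_j$ are a.s. distinct from each other and from the eigenvalues of $S_1$. Every principal subspace of order $Q$ thus has the form $W=W_1\oplus W_2$, with $W_1\subset V$ and $W_2$ spanned by at most $Q$ of the $f_j$. Hence

$$R(W)\ge1-\frac QJ+\varepsilon y\int d(\theta,W_1)^\alpha\,\upsilon(d\theta).\tag{18}$$

Let $\tau^{-p}=8(m+1)$. Lemma 2, with the zero subspace, and (2) give $En_{S_1}(\tau)\le k/4$. So $n_{S_1}(\tau)\le k/2$ with probability at least $1/2$. Next, $P(s_j>\tau)\ge1-e^{-8(m+1)/J}$. By Chebyshev's inequality, for large $J$, at least $2(m+1)$ of the $s_j$ exceed $\tau$ with probability at least $1/2$.

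Suppose both events occur, which has probability at least $1/4$. If $W$ contains all $f_j$ with $s_j>\tau$, then $\dim W_1\le k-m-2$. Otherwise, every retained eigenvalue exceeds $\tau$, and $\dim W_1\le k/2$. In either case,
$$l:=k-\dim W_1\ge\min(m+1,k/2).$$
Under $\upsilon$, the variable $d(\theta,W_1)^2$ has mean $l/k$ and second moment $l(l+2)/\{k(k+2)\}\le3(l/k)^2$. By Hölder's inequality, its $p$th moment is at least $3^{p-1}(l/k)^p$. For large $J$, (18) therefore gives
$$E\underline R_Q(C_\infty)\ge1+c_\alpha\min(y,y^{1-p}).$$
Since $(1+cy)^{1-p}\le1+\min\{cy,(cy)^{1-p}\}$, Lemma 1 completes the proof. ∎

**Proof of Proposition 2.** Let $e_1,e_2,f_1,\dots,f_Q$ be orthonormal and $V=\operatorname{span}\{e_1,e_2\}$. Put $\kappa=\delta^{(\alpha+\beta)/2}$ and let $\delta\to0$. In both examples below, $\Lambda_Q>0$ a.s. and the atoms span at least three dimensions, so the infimum in the statement is positive. By Lemma 1, it suffices to examine the principal subspaces $W$ of $C_\infty$.

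Let $\beta>\alpha$. Put unit mass at each $\theta_j=(1-\delta^2)^{1/2}e_1+\delta f_j$, and mass $\kappa$ at $e_2$. The Gram matrix of the $\theta_j$ has all eigenvalues at least $\delta^2$, so $\sum_js_j\theta_j\otimes\theta_j$ has $Q$ eigenvalues not smaller than $\delta^2\min_js_j$. The eigenvalue belonging to $e_2$ is $O_P(\kappa^{1/p})=o_P(\delta^2)$. With probability tending to one, $W\perp e_2$ and $R^{(\beta)}(W)\ge\kappa$. On the other hand, $R^{(\beta)}(V)=Q\delta^\beta=o(\kappa)$.

Let $\beta<\alpha$. Put unit mass at each of $\theta_\pm=(1-\delta^2)^{1/2}e_1\pm\delta e_2$, and mass $\kappa$ at each $f_j$. The second eigenvalue of the block acting on $V$ is $O_P(\delta^2)=o_P(\kappa^{1/p})$. With probability tending to one, $W$ is the direct sum of a subspace of $V^\perp$ and a subspace of $V$ of dimension at most one. Then $d(\theta_+,W)^2+d(\theta_-,W)^2\ge2\delta^2$, so $R^{(\beta)}(W)\ge\delta^\beta$. On the other hand, $R^{(\beta)}(V)=Q\kappa=o(\delta^\beta)$. ∎

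### 5.4. The Weyl law

**Proof of Theorem 3.** *Step 1: the mean.* The upper bound in (7) follows from Lemma 2 and (2).

For the lower bound, let $\ell(x)=\langle x,(C_\infty+\tau)^{-1}x\rangle$. Let $\ell_i$ be the same form evaluated at $x_i$ after deleting $x_i$ from $\eta$. By (11) and the inequality $1_{[0,\tau]}(s)\le2\tau/(s+\tau)$,
$$\big[1_{[0,\tau]}(G)\big]_{ii}\le\frac2{1+\ell_i}.$$
If $\ell_i>3$, the $i$th diagonal entry of $1_{(\tau,\infty)}(G)$ is thus at least $1/2$. This projection has trace $\mathcal N(\tau)$, so there are at most $2\mathcal N(\tau)$ such indices. By (3) and (2),

$$E\int\ell^p\,d\Gamma=3^pE\mu(\ell>3)\le6n(\tau).\tag{19}$$

Let $W_\tau$ be spanned by the eigenvectors of $C_\infty$ with eigenvalue above $\tau$. Then $d(x,W_\tau)^2\le2\tau\ell(x)$, and
$$\Phi(\tau)\le E\big[\mathcal N(\tau)+\tau^{-p}R(W_\tau)\big]\le13n(\tau).$$

*Step 2: continuity of the mean.* Fix $\delta\in(0,1/2)$ and let $\mathcal I=((1-\delta)\tau,\tau]$. For a unit vector $\theta$, put
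$$g_\theta(t)=\langle\theta,1_{\mathcal I}(C_\infty+t\,\theta\otimes\theta)\theta\rangle.$$
The spectral averaging formula [18] states that, for any self-adjoint operator in place of $C_\infty$, the integral of $g_\theta$ over $\mathbb R$ is the length of $\mathcal I$. Also $0\le g_\theta(t)\le2\tau\ell(\theta)$ for $t\ge0$. Since $t^{-p}$ is decreasing, these two facts imply
$$\int_0^\infty pt^{-p}g_\theta(t)\,dt\le\frac p{1-p}\{2\tau\ell(\theta)\}^p(\delta\tau)^{1-p}.$$
Now $\sum_{\Lambda_j\in\mathcal I}\Lambda_j=\sum_i\langle x_i,1_{\mathcal I}(C_\infty)x_i\rangle$. By (3) and (19), its expectation is at most $K_\alpha\tau\delta^{1-p}n(\tau)$. Therefore

$$n((1-\delta)\tau)\le(1+K_\alpha\delta^{1-p})\,n(\tau).\tag{20}$$

In particular, $n$ is continuous.

*Step 3: the variance.* Let $F_\tau=(\delta\tau)^{-1}\int_{\mathcal I}\mathcal N(s)\,ds$, which is square integrable by Lemma 2. By interlacing, adding a point $x$ increases $\mathcal N(s)$ by some $\xi_x(s)\in\{0,1\}$. Moreover,
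$$\int_0^\infty\frac{\xi_x(s)}{s+\tau}\,ds=\log\frac{\det\{1+(C_\infty+x\otimes x)/\tau\}}{\det(1+C_\infty/\tau)}=\log\{1+\ell(x)\}.$$
So the increase in $F_\tau$ is at most $\min\{2\ell(x)/\delta,1\}$. By (4), (2) and (19),

$$\operatorname{Var}F_\tau\le K_\alpha\delta^{-p}n(\tau).\tag{21}$$

*Step 4: almost sure convergence.* If $\Gamma$ is infinite dimensional, (5) and (7) give $n(\tau)\to\infty$ as $\tau\to0$. Choose $\tau_j$ with $n(\tau_j)=j^2$. We have
$$F_{\tau_j/(1-\delta)}\le\mathcal N(\tau_j)\le F_{\tau_j}.$$
By (20), the means of both bounds are within a factor $1+K_\alpha\delta^{1-p}$ of $j^2$. By (21), their variances are $O(j^2)$. Chebyshev's inequality and the Borel–Cantelli lemma show that both differ from their means by $o(j^2)$ a.s. Letting $\delta\to0$ along a sequence gives $\mathcal N(\tau_j)/j^2\to1$ a.s. Monotonicity of $\mathcal N$ and $n$ extends the limit to all $\tau\to0$. ∎

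## 6. Proofs of the results of Section 4

**Proof of Theorem 4.** By translation, assume $x_0=0$. For $M>0$, embed the data in $\mathbb R\oplus\mathbb H$ by $x^M=(M,x)$, and put $S^M=\sum_{n\le N}X_n^M\otimes X_n^M$. The subspace $\mathbb R\oplus V$ has dimension $k+1$, and its distance from $x^M$ is $d(x,V)$. Apply Lemma 3 to the $N+1$ points $X^M,X_1^M,\dots,X_N^M$. By exchangeability,

$$E\big\{\min(q_\tau(X^M,S^M),\tau)-r^2\big\}_+\le K\frac{(k+1)\tau}{N+1}.\tag{22}$$

We now let $M\to\infty$ with the data fixed. For $s>0$, put $b=NM^2/(NM^2+s)$ and $S=\sum_nX_n\otimes X_n$. Block inversion gives
$$\langle X^M,(S^M+s)^{-1}X^M\rangle=\frac bN+\big\langle X-b\bar X_N,\,(S-bN\bar X_N\otimes\bar X_N+s)^{-1}(X-b\bar X_N)\big\rangle.$$
Let $\sigma_M$ be the spectral measure of $S^M$ at $X^M$, and $\sigma$ that of $N\widehat C$ at $X-\bar X_N$. Since $b\to1$,
$$\int\frac{\sigma_M(d\lambda)}{\lambda+s}\to\frac1N+\int\frac{\sigma(d\lambda)}{\lambda+s}.$$
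The functions $(\lambda+1)/(\lambda+s)$, $s>0$, span a dense subspace of $C[0,\infty]$. Hence $\sigma_M(d\lambda)/(\lambda+1)$ converges weakly on $[0,\infty]$ to $\sigma(d\lambda)/(\lambda+1)+N^{-1}\delta_\infty$. As $h$ has compact support,
$$q_\tau(X^M,S^M)\to q_\tau(X-\bar X_N,N\widehat C).$$
On $\Omega$, the limit is at least $\hat r^2$, by (10). Fatou's lemma and (22) prove (8).

Since $N\widehat C\le S$, Lemma 2 shows that outside $\Omega$,

$$Y:=\sum_{n\le N}\min\{d(X_n,V)^2/\tau,1\}\ge Q-k+1.\tag{23}$$

For the stated $\tau$, we have $Ee^Y\le\exp\{(e-1)(Q-k+1)/4\}$, and Markov's inequality gives the bound on $P(\Omega)$. Finally,
$$\min(\hat r^2,\tau)\le\min(r^2,\tau)+\{\min(\hat r^2,\tau)-r^2\}_+,\qquad\frac\tau N=\frac{4E\min(r^2,\tau)}{Q-k+1}.$$
Thus (9) follows from (8). ∎

**Proof of Corollary 2.** In this proof, $c$ and $C$ depend only on $\alpha$ and $A$. We first show that, for all finite dimensional $W$ and all $\tau>0$,

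$$c\min\{\tau^{-p}R(W),1\}\le E\min\{d(X,W)^2/\tau,1\}\le C\tau^{-p}R(W).\tag{24}$$

Assumption 2 gives $c\min\{\rho(v),1\}\le E\min(\langle X,v\rangle^2,1)\le C\rho(v)$. Average this over $v=\tau^{-1/2}g$, where $g$ is standard normal in a finite dimensional subspace $U\subset W^\perp$. The middle term becomes comparable to $E\min(\|P_UX\|^2/\tau,1)$. Also $E\rho(g)=c_\alpha\int\|P_U\theta\|^\alpha\Gamma(d\theta)$, and Minkowski's inequality gives $E\rho(g)^2\le K_\alpha\{E\rho(g)\}^2$. Using the Paley–Zygmund inequality for the lower bound, and letting $U$ increase to $W^\perp$, we obtain (24).

Choose $V$ of dimension $k$ with $R(V)\le2R_k^*$. For $s\ge1$, apply Theorem 4 with $x_0=0$, $Q=2k$ and $\tau^p=sNR(V)/k$. By (23), (24) and Markov's inequality, $P(\Omega^c)\le C/s$. By (8) and (24),
$$E\big[1_\Omega\min(\hat r^2/\tau,1)\big]\le Ck/N.$$
For fixed $x$ and $W$, convexity gives $d(X,W)\le\max\{d(X-x,W),d(X+x,W)\}$. By symmetry, the last two distances have the same law. Conditioning on the sample and using (24), we obtain
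$$E\big[1_\Omega\min\{\tau^{-p}R(\widehat V_{2k}),1\}\big]\le Ck/N.$$
If $R(\widehat V_{2k})>s^2R(V)$, the minimum is at least $\min(sk/N,1)$. Hence
$$P\big(R(\widehat V_{2k})>2s^2R_k^*\big)\le C/s+Ck/N,$$
which is the first claim.

The second follows by conditioning on the sample, because (24) implies $P(d(X,W)>t)\le CR(W)t^{-\alpha}$. For the last claim, let $V$ be any subspace with $\dim V\le k$. The lower bound in (24) with $\tau^p=R(V)\ge R_k^*$ gives $P(d(X,V)^2>c\tau/2)\ge c/2$. ∎
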